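# On contraction coefficients of bosonic Gaussian channels with noisy quantum memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong data processing inequalities quantify how much distinguishability a channel destroys. For a bosonic Gaussian channel and a Gaussian reference state, the relative entropy contracts by a factor $\eta$ without side information and by a factor $\zeta\ge\eta$ with a perfect quantum memory. In this work we determine the worst case between these extremes, assuming that the reference state and its outputs are faithful. The memory may pass through any channel whose strong data processing constant, at the reference state of the memory, is at most $\theta$. We show that the relative entropy conditioned on the memory then enters with the coefficient $\max\{\eta,\theta\zeta\}$, and that no smaller coefficient is valid for all such memories. The memoryless coefficient therefore survives exactly up to the threshold $\theta=\eta/\zeta$. We next allow finitely many Gaussian receivers, each with its own noisy version of the memory, and express the optimal coefficient through a semidefinite program. For one receiver, erasure is the worst memory. For three receivers, we give an example where it is not.

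## 1 Introduction

Noise cannot make two quantum states easier to tell apart. How much harder it makes this task is measured by the strong data processing (SDPI) constant
$$
\eta_{\rm Re}(\mathcal N,\tau):=\sup_{0<D(\nu\|\tau)<\infty}\frac{D(\mathcal N(\nu)\|\mathcal N(\tau))}{D(\nu\|\tau)},
$$
whose study goes back to Ahlswede and Gács [2]. For two classical channels $\mathcal G$ and $\mathcal N$, acting on systems $A$ and $R$, conditioning gives
$$
D\big((\mathcal G\otimes\mathcal N)(\rho)\,\|\,\mathcal G(\sigma)\otimes\mathcal N(\tau)\big)\le c\,D(\rho\|\sigma\otimes\rho_R)+\theta\,D(\rho_R\|\tau) \tag{1.1}
$$
with $c=\eta_{\rm Re}(\mathcal G,\sigma)$ and $\theta=\eta_{\rm Re}(\mathcal N,\tau)$. This is the usual route to tensorization, see [3]. It is not available when $R$ is quantum, and Cao [4] showed that even tensorization can fail.

Hirche, Rouzé and Stilck França [1, Section 8.2] derived formulas for the SDPI constants of tensor powers of attenuators, amplifiers and additive noise channels at products of thermal states. Their theorem assumes the constrained minimum output entropy conjecture, whose one-mode case is due to De Palma, Trevisan and Giovannetti [5]. The multimode conjecture has since been obtained for attenuators from the entropy photon-number inequality [6], and for additive noise by Beigi and Mehrabi [7]. Gao and Adesso [8, Proposition 2] proved the sharp bound at faithful Gaussian references for every Gaussian unitary followed by a partial trace. A general Gaussian channel is a limiting case, so we regard the memoryless constant $\eta$ of one channel as known.

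At the other extreme, $\mathcal N$ is the identity and $c$ is a complete, or conditional, contraction coefficient [9, 10]. Gaussian results in this setting are due to De Palma and Huber [11] and to De Palma and Trevisan [12], who also treat several receivers. Liu, Wan and Wu [13] computed the complete coefficient for Gaussian Markov semigroups with convergent drift. Its value $\zeta$ is usually larger than $\eta$, and for pure loss it equals $1$.

In this work we ask how good a memory must be before it changes $c$. For a Gaussian channel $\mathcal G$ and a Gaussian state $\sigma$, with $\sigma$ and $\mathcal G(\sigma)$ faithful, we prove that the best coefficient in (1.1) valid for all memories with $\eta_{\rm Re}(\mathcal N,\tau)\le\theta$ is
$$
c=\max\{\eta,\ \theta\zeta\}.
$$
The memory channel, its reference state and the joint input need not be Gaussian. The case $\theta=0$ contains the formulas of [1], and $\theta=1$ gives the complete coefficient. Tensorization would only give the coefficient $\max\{\eta,\theta\}$, which is strictly worse when $\theta>\eta$ and $\zeta<1$. Our main result, Theorem 2.1, solves the same problem for several receivers, in the Brascamp–Lieb form of [14].

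The upper bound follows the scheme of [8], which to our knowledge originates in [6]. One takes a penalized optimizer, computes its second variation, interpolates between weighted norms, and lets the optimizer relax thermally. We claim no novelty for this scheme or for the interpolation estimate (Lemma 3.2), which we prove in the form we need. Our additional observation is that the four hypotheses of that estimate split into two pairs. One pair sees only the Gaussian channels, while the other couples them to the contraction of the memory. We then construct memories showing that both resulting bounds are sharp.

**Some notation.** Hilbert spaces are separable, logarithms are natural, and $S$ is the von Neumann entropy. The logarithmic mean is $\Lambda(x,y)=(x-y)/(\ln x-\ln y)$, with $\Lambda(x,x)=x$. For positive operators we use Lindblad's $D(\alpha\|\beta)=\operatorname{Tr}(\alpha\ln\alpha-\alpha\ln\beta-\alpha+\beta)$ [15]. It is nonnegative, jointly convex, lower semicontinuous and monotone under channels. Standard facts on Gaussian systems can be found in [16].

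## 2 Contraction coefficients with a memory

### 2.1 Gaussian channels

An $n$-mode system $A$ has quadratures $r=(r_1,\dots,r_{2n})$ with $[r_j,r_k]=\mathrm i\Omega_{jk}$, and photon number operator $N$. Displacements will not affect our constants, so we center all Gaussian states and channels. A faithful Gaussian state is then $\sigma\propto\exp(-\frac12r^THr)$ with $H$ real and positive definite. Its covariance matrix $V$, normalized to $\frac12I$ for the vacuum, satisfies $F:=V+\frac{\mathrm i}2\Omega>0$. A Gaussian channel acts on means by $\xi\mapsto X\xi$ and on covariances by $V\mapsto XVX^T+Y$.

Fix a faithful Gaussian state $\sigma$, weights $w_1,\dots,w_m>0$, and Gaussian channels $\mathcal G_1,\dots,\mathcal G_m$ on $A$ with matrices $X_i$. **We assume throughout that the outputs $\sigma_i:=\mathcal G_i(\sigma)$ are faithful**, and denote their matrices by $H_i,F_i$. Put
$$
\eta:=\Big\|\sum_iw_i\,H^{-1/2}X_i^TH_iX_iH^{-1/2}\Big\|,\qquad M_i:=F^{1/2}X_i^TF_i^{-1}X_iF^{1/2}. \tag{2.1}
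$$
Complete positivity gives $F_i\ge X_iFX_i^T$, so $0\le M_i\le I$. For $\theta\ge0$, consider the following semidefinite program over complex $2n\times2n$ matrices:
$$
\zeta(\theta):=\max\Big\{\sum_i\operatorname{Tr}Q_iM_i\ :\ 0\le Q_i\le w_i\varrho,\ \ \sum_iQ_i\le\theta\varrho,\ \ \operatorname{Tr}\varrho=1\Big\}. \tag{2.2}
$$
Clearly $\zeta(\theta)\le\theta$. Equivalently,
$$
\zeta(\theta)=\max\Big\{\Big\|\sum_iP_i\otimes M_i\Big\|\ :\ 0\le P_i\le w_iI,\ \ \sum_iP_i\le\theta I\Big\}, \tag{2.3}
$$
where the $P_i$ are matrices of any common finite size. Indeed, a unit vector $z$ gives the feasible point $\varrho=\operatorname{Tr}_1zz^\dagger$, $Q_i=\operatorname{Tr}_1[(P_i\otimes I)zz^\dagger]$. Conversely, take $z=\sum_j|j\rangle\otimes\varrho^{1/2}|j\rangle$ and $P_i^T=\varrho^{-1/2}Q_i\varrho^{-1/2}$, with inverses taken on the support.

### 2.2 Noisy memories

> **Memory of level $\theta$.** This consists of a system $R$, a state $\tau$ on $R$, and channels $\mathcal N_1,\dots,\mathcal N_m$ on $R$ such that, with $\tau_i:=\mathcal N_i(\tau)$,
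> $$\sum_iw_iD(\mathcal N_i(\nu)\|\tau_i)\le\theta D(\nu\|\tau)\quad\text{whenever }D(\nu\|\tau)<\infty. \tag{2.4}$$

Let $c(\theta)$ be the smallest $c$ such that
$$
\sum_iw_i\,D\big((\mathcal G_i\otimes\mathcal N_i)(\rho)\,\|\,\sigma_i\otimes\tau_i\big)\le c\,D(\rho\|\sigma\otimes\rho_R)+\theta\,D(\rho_R\|\tau) \tag{2.5}
$$
holds for every memory of level $\theta$ and every state $\rho$ on $AR$ for which the two divergences on the right are finite.

**Theorem 2.1.** *Under the assumptions of Section 2.1, for every $\theta\ge0$,*
$$
c(\theta)=\max\{\eta,\ \zeta(\theta)\}.
$$

**Corollary 2.2.** *Let $m=1$ and $w_1=1$. Write $\mathcal G=\mathcal G_1$ and $\zeta=\|M_1\|$, and let $0\le\theta\le1$. Then $\eta\le\zeta$, and the following hold.*

1. *Inequality (1.1) holds with $c=\max\{\eta,\theta\zeta\}$ whenever $\eta_{\rm Re}(\mathcal N,\tau)\le\theta$.*
2. *This coefficient cannot be lowered, even if $\mathcal N$ is the qubit erasure channel with survival probability $\theta$ and only $\tau$ and $\rho$ vary.*
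3. *For every channel $\mathcal N$ and every $\rho$ with $D(\rho\|\sigma\otimes\rho_R)<\infty$,*
$$
D\big((\mathcal G\otimes\mathcal N)(\rho)\,\|\,\mathcal G(\sigma)\otimes\mathcal N(\rho_R)\big)\le\max\{\eta,\ \zeta\,\eta_{\rm Re}(\mathcal N,\rho_R)\}\,D(\rho\|\sigma\otimes\rho_R).
$$

The proofs are given in Section 4, after three technical lemmas.

## 3 Properties and bounds for the Kubo–Mori norm

Let $\omega$ be a state with eigenvalues $p_a$, and let $Z$ be trace class. Taking matrix entries in an eigenbasis of $\omega$, define
$$
\|Z\|_\omega^2:=\sum_{a,b}\frac{|Z_{ab}|^2}{\Lambda(p_a,p_b)},\qquad
\|Z\|_{\omega,\rm row}^2:=\sum_{a,b}\frac{|Z_{ab}|^2}{p_a},\qquad
\|Z\|_{\omega,\rm col}^2:=\sum_{a,b}\frac{|Z_{ab}|^2}{p_b}.
$$
Here $\Lambda(p,0)=\Lambda(0,p)=0$, $0/0=0$, and $t/0=\infty$ for $t>0$. We will use four elementary facts.

- By Fatou's lemma, these norms are lower semicontinuous under trace norm convergence of $Z$.
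- For Hermitian $Z_1,Z_2$ we have $\|Z_1+\mathrm iZ_2\|_\omega^2=\|Z_1\|_\omega^2+\|Z_2\|_\omega^2$.
- The row and column norms contract when a channel $\Psi$ is applied to both $Z$ and $\omega$. Indeed, $\|Z\|_{\omega,\rm row}$ is the supremum of $|\operatorname{Tr}O^\dagger Z|$ over bounded $O$ with $\operatorname{Tr}\omega OO^\dagger\le1$, and $\Psi^*(O)\Psi^*(O)^\dagger\le\Psi^*(OO^\dagger)$. Taking adjoints gives the column case.
- Since $\Lambda$ lies between the harmonic and arithmetic means, Cauchy–Schwarz gives
$$
\|Z\|_1^2\le\|Z\|_\omega^2\le\tfrac12\big(\|Z\|_{\omega,\rm row}^2+\|Z\|_{\omega,\rm col}^2\big). \tag{3.1}
$$

**Lemma 3.1.** *Let $\alpha_t,\beta_t$ be states with $\beta_t\to\omega$ and $(\alpha_t-\beta_t)/t\to Z$ in trace norm as $t\downarrow0$. Then $\liminf t^{-2}D(\alpha_t\|\beta_t)\ge\frac12\|Z\|_\omega^2$.*

*Proof.* Let $\Pi$ project onto finitely many vectors of the eigenbasis, and let $\gamma>0$. Pinching, nonnegativity and joint convexity give
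$$D(\alpha_t\|\beta_t)\ge D(\Pi\alpha_t\Pi+\gamma\Pi\,\|\,\Pi\beta_t\Pi+\gamma\Pi).$$
By Taylor's formula in finite dimensions, the right side equals $\frac{t^2}2\sum|Z_{ab}|^2/\Lambda(p_a+\gamma,p_b+\gamma)+o(t^2)$, with the sum over the chosen vectors. Now let $\gamma\downarrow0$ and $\Pi\uparrow I$. ∎

### 3.1 Interpolation

Let $T:\mathbb C^{\mathcal I}\to\mathbb C^{\mathcal I'}$ be linear, with $\mathcal I,\mathcal I'$ finite. Attach a quadruple $(x,y,u,v)$ of positive numbers to each index. A positive function $f$ of the quadruple defines diagonal matrices $f_{\mathcal I}$ and $f_{\mathcal I'}$. We call $f$ *admissible* if
$$
T^\dagger f_{\mathcal I'}^{-1}T\le f_{\mathcal I}^{-1},\qquad\text{or equivalently}\qquad Tf_{\mathcal I}T^\dagger\le f_{\mathcal I'}. \tag{3.2}
$$

**Lemma 3.2.** *If $W_1=x\Lambda(u,v)$, $W_2=y\Lambda(u,v)$, $W_3=u\Lambda(x,y)$ and $W_4=v\Lambda(x,y)$ are admissible, then so is $\Lambda(xu,yv)$.*

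*Proof.* **Closure properties.** By the two forms of (3.2), admissibility is preserved by positive multiples, sums, parallel sums $(f^{-1}+f'^{-1})^{-1}$, and the corresponding integrals. We have
$$
\frac1{\Lambda(f,f')}=\int_0^1\frac{dt}{tf+(1-t)f'},\qquad \frac{ff'}{\Lambda(f,f')}=\int_0^1\Big(\frac tf+\frac{1-t}{f'}\Big)^{-1}dt. \tag{3.3}
$$
Hence $\mu:=\Lambda(x,y)\Lambda(u,v)=\Lambda(W_1,W_2)$ is admissible. Put
$$
a=\tfrac12\ln\tfrac yx,\quad b=\tfrac12\ln\tfrac vu,\quad \alpha=a\coth a,\quad\beta=b\coth b,\quad g_a=\frac{a^2}{\sinh^2a},\quad g_b=\frac{b^2}{\sinh^2b}.
$$
Then $(W_1,W_2,W_3,W_4)=\mu\,(\alpha-a,\alpha+a,\beta-b,\beta+b)$, while $g_a=\alpha^2-a^2$ and $g_b=\beta^2-b^2$. By (3.3), $\mu g_a=W_1W_2/\mu$ and $\mu g_b=W_3W_4/\mu$ are admissible.

A complete Bernstein function has the form $\psi(g)=k_0+k_1g+\int\frac g{g+\lambda}\,d\varkappa(\lambda)$, with $k_0,k_1\ge0$ and $\varkappa$ a positive measure. If $\psi\ne0$ has this form and $\mu g$ is admissible, then $\mu\psi(g)$ is admissible by the same closure properties.

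**The function relating $g_a$ to $\alpha$.** On $\mathbb C\setminus(-\infty,-\pi^2]$ define
$$
\ell(z)=2\sum_{j\ge1}\ln\Big(1+\frac z{\pi^2j^2}\Big),\qquad h(z)=1+2\sum_{j\ge1}\frac z{z+\pi^2j^2}.
$$
Thus $g_a=e^{-\ell(a^2)}$ and $\alpha=h(a^2)$. The function $\ell$ maps $(-\pi^2,\infty)$ onto $\mathbb R$ with positive derivative. Hence $\phi(g):=h(\ell^{-1}(-\ln g))$ is analytic on $(0,\infty)$ and satisfies $\phi(g_a)=\alpha$. We claim that $-\phi$ extends to a holomorphic self-map of the upper half-plane.

On that half-plane, $\operatorname{Im}h>0$, $\operatorname{Im}\ell>0$ and $\operatorname{Im}\ell'<0$. The last property makes $\ell$ injective there. Let $\mathcal U=\{z:\operatorname{Im}z>0,\ \operatorname{Im}\ell(z)<\pi\}$. Its image is a nonempty open subset of the strip $\{0<\operatorname{Im}w<\pi\}$.

For $z\in\mathcal U$ we have $2\arg(z+\pi^2)<\pi$, so $\operatorname{Re}z>-\pi^2$. Using $\prod_{j\ge2}(1-j^{-2})=\frac12$, we obtain $\operatorname{Re}\ell(z)\ge2\ln(|1+z/\pi^2|/2)$. Therefore, if $z_k\in\mathcal U$ and $\ell(z_k)$ converges in the strip, the $z_k$ are bounded. They cannot accumulate at $-\pi^2$, where $\operatorname{Re}\ell\to-\infty$, or on $(-\pi^2,\infty)$, where $\ell$ is real. So $\ell(\mathcal U)$ is also closed in the strip, and hence equals it. By injectivity, the inverse on the strip continues the real inverse. Composing with $-\ln$ and $h$, and reflecting, proves the claim.

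Define
$$
\Gamma(g,g'):=\frac{g-g'}{\phi(g')-\phi(g)},
$$
extended continuously to $g=g'$. The Nevanlinna representation of $-\phi$ gives
$$\frac1{\Gamma(g,1)}=k+\int_{[0,\infty)}\frac{d\varkappa(\lambda)}{(1+\lambda)(g+\lambda)}$$
with $k\ge0$ and $\varkappa\ge0$, which is a nonzero Stieltjes function. The reciprocal of such a function is complete Bernstein. So is $g/f(g)$ whenever $f\ne0$ is complete Bernstein [17, Chapter 7].

Now $d\alpha/da=(\alpha-g_a)/a$ and $d\ln g_a/da=2(1-\alpha)/a$. Since $\phi(1)=1$, this gives
$$
-2g\phi'(g)=\frac{\phi(g)-g}{\phi(g)-1}=1+\Gamma(g,1),
$$
first for $0<g<1$ and then, by analyticity, for all $g>0$. Hence $\psi:=-1/\phi'=2g/(1+\Gamma(g,1))$ is complete Bernstein. Writing $\Gamma=\Gamma(g_a,g_b)$, we conclude that
$$
\mu\Gamma=\Big(\int_0^1\frac{dt}{\mu\,\psi(tg_a+(1-t)g_b)}\Big)^{-1}
$$
is admissible.

**Completing a square.** For $a^2\ne b^2$ we have $\alpha+\beta+\Gamma=(a^2-b^2)/(\alpha-\beta)$. Therefore
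$$
\frac{2\Lambda(xu,yv)}\mu=\frac{2(b\alpha+a\beta)}{a+b}=\alpha+\beta-\frac{(a-b)^2}{\alpha+\beta+\Gamma},
$$
and the outer equality extends by continuity. It follows that for every $\varphi\in\mathbb C$,
$$
2\Lambda(xu,yv)|\varphi|^2=\min_{z\in\mathbb C}\Big\{\frac{W_2+W_3}2|\varphi+z|^2+\frac{W_1+W_4}2|\varphi-z|^2+\mu\Gamma|z|^2\Big\}.
$$
All three weights on the right are admissible. Given $\varphi\in\mathbb C^{\mathcal I'}$, let $z$ be its coordinatewise minimizer and use $T^\dagger z$ as a trial vector for $T^\dagger\varphi$. This proves the second form of (3.2) for $\Lambda(xu,yv)$. ∎

### 3.2 Displacements and thermal relaxation

Let $\partial_\xi\sigma$ be the derivative of $\sigma$ under displacement by $\xi$, extended linearly to $\xi\in\mathbb C^{2n}$. These operators form a space $\mathcal T_\sigma$, and $\mathcal G_i(\partial_\xi\sigma)=\partial_{X_i\xi}\sigma_i$.

In its normal modes $a_j$, the state $\sigma$ is a product of thermal states with occupations $E_j>0$. A basis $(\Delta_\alpha)$ of $\mathcal T_\sigma$ consists of
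$$
[a_j^\dagger,\sigma],\ \text{ labeled }(u,v)=(E_j,E_j+1),\qquad -[a_j,\sigma],\ \text{ labeled }(u,v)=(E_j+1,E_j).
$$
In the Fock basis these operators have disjoint supports and zero diagonals. On the support of $\Delta_\alpha$, the row and column eigenvalues of $\sigma$ have ratio $u_\alpha/v_\alpha$. Summing geometric series shows that its squared row and column norms are $1/u_\alpha$ and $1/v_\alpha$. Consequently,
$$
\|\partial_\xi\sigma\|_\sigma^2=\xi^\dagger H\xi,\qquad\|\partial_\xi\sigma\|_{\sigma,\rm row}^2=\xi^\dagger\bar F^{-1}\xi,\qquad\|\partial_\xi\sigma\|_{\sigma,\rm col}^2=\xi^\dagger F^{-1}\xi. \tag{3.4}
$$
Moreover, if $\rho=\sum_jp_j|e_j\rangle\langle e_j|$, homogeneity of $\Lambda$ gives
$$
\Big\|\sum_{j,k,\alpha}z_{jk\alpha}|e_j\rangle\langle e_k|\otimes\Delta_\alpha\Big\|_{\rho\otimes\sigma}^2=\sum_{j,k,\alpha}\frac{|z_{jk\alpha}|^2}{\Lambda(p_ju_\alpha,p_kv_\alpha)}. \tag{3.5}
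$$

Let $R$ be finite dimensional. We call a state $\rho$ on $AR$ *smooth* if $\operatorname{Tr}\rho N^k<\infty$ for all $k$. This holds as soon as each $r_j$ has finite moments of all orders, by the usual characterization of Schwartz functions applied to $\rho^{1/2}$. Gaussian channels preserve smoothness.

Take a copy $\bar A$ of $A$, and let $U_t=e^{-\mathrm itK}$ be the beam splitter with $U_t^\dagger rU_t=r\cos t+\bar r\sin t$. The generator $K$ is bilinear in $r$ and $\bar r$. It commutes with the total photon number $N_{\rm tot}$ and satisfies $|K|\le CN_{\rm tot}$. Also, $U_t$ leaves $\sigma\otimes\sigma$ invariant. For smooth $\rho$, put
$$
\omega=\rho\otimes\sigma,\qquad\omega_t=U_t\omega U_t^\dagger,\qquad\rho_t=\operatorname{Tr}_{\bar A}\omega_t,\qquad Z(\rho)=-\mathrm i[K,\omega].
$$
The curve $\omega_t$ is differentiable in trace norm, and the marginal of $\rho_t$ on $R$ is constant. Since $\bar r_k\sigma$ and $\sigma\bar r_k$ belong to $\mathcal T_\sigma$, we can write $Z(\rho)=\sum_\alpha Z_\alpha\otimes\Delta_\alpha$ with trace class operators $Z_\alpha$.

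The next lemma is a form of the quantum de Bruijn identity [18].

**Lemma 3.3.** *Let $\rho$ be smooth, $Z=Z(\rho)$, and $f_\rho(t):=D(\rho\|\sigma\otimes\rho_R)-D(\rho_t\|\sigma\otimes\rho_R)$.*

1. *$\liminf_{t\downarrow0}t^{-2}f_\rho(t)\ge\frac12\|Z\|_\omega^2$.*
2. *If $\rho\ge\epsilon\,\sigma\otimes\tau$ with $\epsilon>0$ and $\tau$ faithful, then $\limsup_{t\downarrow0}t^{-2}f_\rho(t)\le\frac12\|Z\|_\omega^2<\infty$.*
3. *$\|\rho-\sigma\otimes\rho_R\|_1\le\frac\pi2\|Z\|_\omega$.*

*Proof.* Invariance of $\sigma\otimes\sigma$ and the chain rule give $f_\rho(t)=D(\omega_t\|\rho_t\otimes\sigma)$. Since $\operatorname{Tr}_{\bar A}Z=0$, the first claim follows from Lemma 3.1.

For the second, the chain rule also gives $f_\rho(t)\le D(\omega_t\|\omega)$. Operator monotonicity of the logarithm gives $-\ln\omega\le C(N_{\rm tot}+1)$ as quadratic forms. Parity on $\bar A$ fixes $\omega$ and reverses $t$, so $D(\omega_t\|\omega)$ is even in $t$. Adding its values at $\pm t$ in an eigenbasis of $\omega$ yields
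$$
2D(\omega_t\|\omega)=|\!|\!|U_t-I|\!|\!|^2,\qquad|\!|\!|O|\!|\!|^2:=\sum_{a,b}|O_{ab}|^2(p_a-p_b)(\ln p_a-\ln p_b).
$$
The weight in this sum is at most $-p_b\ln p_a-p_a\ln p_b$. Thus
$$
|\!|\!|O|\!|\!|^2\le C\|(N_{\rm tot}+1)^{1/2}O\omega^{1/2}\|_2^2+C\|(N_{\rm tot}+1)^{1/2}O^\dagger\omega^{1/2}\|_2^2.
$$
By smoothness, this is finite for $O=K$. It is at most $Ct^2$ for $O=(U_t-I)/t+\mathrm iK$, which is a function of $K$ bounded in modulus by $tK^2/2$. Hence $2t^{-2}D(\omega_t\|\omega)\to|\!|\!|K|\!|\!|^2=\|Z\|_\omega^2$.

Finally, $\dot\omega_t=U_tZU_t^\dagger$ and $\rho_{\pi/2}=\sigma\otimes\rho_R$. Integrating and using (3.1) gives the third claim. ∎

## 4 Optimal contraction coefficients

*Proof of Theorem 2.1.* In Steps 1–5 we fix $c>0$ with $c\ge\max\{\eta,\zeta(\theta)\}$ and prove (2.5). If that maximum is zero, we let $c\downarrow0$ at the end. Put $\hat\theta=\max\{c,\theta\}$. Since $\zeta(c)\le c$, we have $\zeta(\hat\theta)\le c$.

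**Step 1: Reductions.** Restricting to its support, we may assume that $\tau$ is faithful. If $R$ is infinite dimensional, let $\Pi_k$ project onto the first $k$ eigenvectors of $\tau$. Define the channel
$$\mathcal C_k(\nu)=\Pi_k\nu\Pi_k\oplus\operatorname{Tr}(\Pi_k^\perp\nu).$$
Let $\mathcal D_k$ keep the first block and replace the second by the normalized state $\Pi_k^\perp\tau\Pi_k^\perp$. Then $\mathcal D_k\mathcal C_k(\tau)=\tau$, so the channels $\mathcal N_i\circ\mathcal D_k$ with reference $\mathcal C_k(\tau)$ form a memory of level $\theta$.

Applying $\mathcal C_k$ does not increase the divergences on the right of (2.5), and $(\mathrm{id}\otimes\mathcal D_k\mathcal C_k)(\rho)\to\rho$. By lower semicontinuity, it suffices to treat finite dimensional $R$. Likewise, we may follow each $\mathcal N_i$ by channels with finite dimensional outputs that converge pointwise to the identity. So we assume that the memory outputs are finite dimensional, and we restrict them to the supports of the $\tau_i$.

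Next, fix $0<s<1$ and follow $\mathcal G_i$ by a beam splitter of transmissivity $s^2$ with environment $\sigma_i$. This keeps $\sigma_i$ and replaces $X_i$ by $sX_i$. Until the end of Step 5, the symbols $\mathcal G_i,X_i,M_i,\eta,\zeta$ refer to these damped channels. Thus
$$
\max\{\eta,\zeta(\hat\theta)\}\le\kappa:=s^2c<c. \tag{4.1}
$$
Finally, put $\pi_i=\sigma_i\otimes\tau_i$ and, for small $\epsilon>0$,
$$
\Psi_i=(1-\epsilon)\,\mathcal G_i\otimes\mathcal N_i+\epsilon\,\pi_i\operatorname{Tr}(\cdot).
$$
Finiteness of $D(\rho\|\sigma\otimes\rho_R)$ implies finite energy, by the Gibbs variational principle. It therefore suffices to show that, for all sufficiently small $\epsilon$,
$$
J(\rho):=\sum_iw_iD(\Psi_i(\rho)\|\pi_i)-cD(\rho\|\sigma\otimes\rho_R)-\theta D(\rho_R\|\tau)\le0 \tag{4.2}
$$
on states of finite energy. Lower semicontinuity then allows us to let $\epsilon\downarrow0$ and $s\uparrow1$.

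**Step 2: A smooth maximizer.** Expanding the divergences gives
$$
J(\rho)=-\sum_iw_iS(\Psi_i(\rho))+cS(\rho)+(\theta-c)S(\rho_R)-\tfrac12\operatorname{Tr}\big(\rho\,r^T\tilde Hr\big)+(\text{affine in }\rho_R),
$$
where $\tilde H=cH-(1-\epsilon)\sum_iw_iX_i^TH_iX_i$ is positive definite by (4.1). Sets of bounded energy are compact in trace norm, and the entropies above are continuous on them [16]. Moreover, $S(\rho)$ grows at most logarithmically in the energy. Hence $J$ is upper semicontinuous on these sets and tends to $-\infty$ as the energy grows.

Put $\Phi(\rho)=\sum_j\operatorname{Tr}\rho\cosh r_j$, which is affine and lower semicontinuous. For $0<\delta\le1$, the functional $J-\delta\Phi$ has a maximizer $\rho^\delta$, and this maximizer is smooth. Comparison with $\sigma\otimes\tau$ bounds its energy uniformly in $\delta$. Normalized photon number truncations of any finite energy state have finite $\Phi$, and their values of $J$ converge to that of the state. Therefore
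$$
\lim_{\delta\downarrow0}(J-\delta\Phi)(\rho^\delta)=\sup J. \tag{4.3}
$$
We now fix $\delta$ and write $\rho=\rho^\delta$ and $\rho_i=\Psi_i(\rho)$. Each $\rho_i$ is smooth and satisfies $\rho_i\ge\epsilon\pi_i$.

**Step 3: The second variation.** Let $e_j$ be the eigenvectors of $\rho$ with positive eigenvalues $p_j$. Let $\mathcal X_l$ be the span of the $|e_j\rangle\langle e_k|$ with $j,k\le l$. For trace class $L$, define
$$
L^\circ=L-(\operatorname{Tr}L)\rho,\qquad T_i(L)=\Psi_i(L^\circ).
$$
For $L\in\mathcal X_l$, each of the three squared norms at $\rho$ drops by $|\operatorname{Tr}L|^2$ in passing from $L$ to $L^\circ$. In particular, $T_i$ is a contraction for the row norms and for the column norms.

Let $L\in\mathcal X_l$ be Hermitian. For small $t$, the operators $\rho^\pm=\rho\pm tL^\circ$ are states bounded by $2\rho$. Add the two inequalities $(J-\delta\Phi)(\rho^\pm)\le(J-\delta\Phi)(\rho)$. The affine terms cancel, and we obtain
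$$
\sum_\pm\sum_iw_iD(\Psi_i(\rho^\pm)\|\rho_i)\le\sum_\pm\Big[cD(\rho^\pm\|\rho)+(\theta-c)D(\rho_R^\pm\|\rho_R)\Big]\le\hat\theta\sum_\pm D(\rho^\pm\|\rho).
$$
The last step uses data processing if $\theta>c$, and nonnegativity otherwise.

Outside a finite block, $\rho^\pm$ is a multiple of $\rho$. Taylor's formula therefore gives $D(\rho^\pm\|\rho)=\frac{t^2}2\|L^\circ\|_\rho^2+o(t^2)$. Lemma 3.1 now yields the first inequality below. The same argument, starting from data processing for $\Psi_i$, yields the second:
$$
\sum_iw_i\|T_i(L)\|_{\rho_i}^2\le\hat\theta\|L\|_\rho^2,\qquad\|T_i(L)\|_{\rho_i}\le\|L\|_\rho. \tag{4.4}
$$
Both extend to all $L\in\mathcal X_l$ by taking Hermitian and anti-Hermitian parts. Thus the operators $P_i:=w_iT_i^\dagger T_i$ on $(\mathcal X_l,\|\cdot\|_\rho)$ are feasible in (2.3) at level $\hat\theta$.

**Step 4: Contracting correlations.** We claim that every $Z=\sum_\alpha Z_\alpha\otimes\Delta_\alpha$, with $Z_\alpha$ trace class, satisfies
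$$
\sum_iw_i\|(\Psi_i\otimes\mathcal G_i)(Z)\|_{\rho_i\otimes\sigma_i}^2\le\kappa\|Z\|_{\rho\otimes\sigma}^2. \tag{4.5}
$$
Consider first the map $\bigoplus_iT_i\otimes\mathcal G_i$ on $\mathcal X_l\otimes\mathcal T_\sigma$. Use the coordinates of (3.5), and keep any finite set of output coordinates. Attach $(p_j,p_k,u_\alpha,v_\alpha)$ to each input coordinate. Attach the analogous quadruple to each coordinate of the $i$th output, with its first two entries multiplied by $\kappa/w_i$. We check the hypotheses of Lemma 3.2.

- The weights $W_1,W_2$ describe the row or column norm on the first factor, tensored with the Kubo–Mori norm on the second. Each $T_i$ is a contraction. By (3.4), the weighted sum of squared output norms is therefore at most $\eta$ times the squared input norm.
- The weights $W_3,W_4$ describe the Kubo–Mori norm on the first factor, tensored with the row or column norm on the second. By (3.4), the corresponding factors are $\|\sum_iP_i\otimes\bar M_i\|$ and $\|\sum_iP_i\otimes M_i\|$. Both are at most $\zeta(\hat\theta)$, because feasibility in (2.3) is preserved by complex conjugation.

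By (4.1), all four weights are admissible. Apply Lemma 3.2 and let the set of output coordinates grow. By (3.5), this proves (4.5) on $\mathcal X_l\otimes\mathcal T_\sigma$ with $T_i$ in place of $\Psi_i$.

If $\|Z\|_{\rho\otimes\sigma}<\infty$, each $Z_\alpha$ is supported on the support of $\rho$. Its truncations to $\mathcal X_l$ converge in trace norm and do not increase $\|Z\|_{\rho\otimes\sigma}$. By lower semicontinuity, the bound with $T_i$ holds for all such $Z$.

Now write $Z=Z^\circ+\rho\otimes\Delta$ with $\Delta=\operatorname{Tr}_{AR}Z\in\mathcal T_\sigma$. By (3.5), the two summands are orthogonal, and so are their images under $\Psi_i\otimes\mathcal G_i$. On $Z^\circ$, the maps $T_i\otimes\mathcal G_i$ and $\Psi_i\otimes\mathcal G_i$ agree. The second summand contributes
$$\sum_iw_i\|\mathcal G_i(\Delta)\|_{\sigma_i}^2\le\eta\|\Delta\|_\sigma^2=\eta\|\rho\otimes\Delta\|^2_{\rho\otimes\sigma}.$$
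This proves (4.5), and shows that $\|\Delta\|_\sigma\le\|Z\|_{\rho\otimes\sigma}$.

**Step 5: Upper bounding $c(\theta)$.** The channel $\mathcal G_i\otimes\mathcal G_i$ intertwines the input and output beam splitters, because $X_i\oplus X_i$ intertwines the rotations and $Y_i\oplus Y_i$ is invariant under them. The state $\pi_i\otimes\sigma_i$ is invariant as well. Define the relaxation of $\rho_i$ using $\sigma_i$. With $Z=Z(\rho)$ and $\Delta=\operatorname{Tr}_{AR}Z$, we then have
$$
\Psi_i(\rho_t)=(\rho_i)_t,\qquad Z(\rho_i)=(\Psi_i\otimes\mathcal G_i)(Z)-\epsilon\,\pi_i\otimes\mathcal G_i(\Delta). \tag{4.6}
$$

We also need a bound on the penalty along the relaxation. For $0\le t\le\pi/2$,
$$\operatorname{Tr}\rho_t\cosh r_j=e^{V_{jj}\sin^2t/2}\operatorname{Tr}\rho\cosh(r_j\cos t).$$
Convexity of $\ln\cosh$ and $\cos t\le1-\frac12\sin^2t$ give
$$
e^{V_{jj}\sin^2t/2}\cosh(x\cos t)\le\cosh x\cdot e^{(V_{jj}-\ln\cosh x)\sin^2t/2}\le\cosh x+Ct^2.
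$$
For the last step, distinguish whether $\ln\cosh x$ exceeds $V_{jj}$. Thus $\Phi(\rho_t)\le\Phi(\rho)+Ct^2$, where $C$ depends only on $\sigma$.

All memory marginals are constant along the relaxation. Maximality of $\rho$ therefore gives
$$c f_\rho(t)\le\sum_iw_if_{\rho_i}(t)+C\delta t^2.$$
By the first two parts of Lemma 3.3,
$$
c\|Z\|_{\rho\otimes\sigma}^2\le\sum_iw_i\|Z(\rho_i)\|_{\rho_i\otimes\sigma_i}^2+2C\delta<\infty. \tag{4.7}
$$

Since $\epsilon\pi_i\le\rho_i$, the squared row and column norms of $\epsilon\pi_i$ at $\rho_i$ are at most $\epsilon$. These norms are multiplicative on tensor products, and all norms on $\mathcal T_\sigma$ are equivalent. By (3.1), the last term of (4.6) therefore has squared norm at most a constant times $\epsilon\|\Delta\|_\sigma^2$. Together with (4.5), this gives
$$
\sum_iw_i\|Z(\rho_i)\|_{\rho_i\otimes\sigma_i}^2\le\big(\sqrt\kappa+C'\sqrt\epsilon\big)^2\|Z\|_{\rho\otimes\sigma}^2,
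$$
where $C'$ is independent of $\epsilon$ and $\delta$. For all sufficiently small $\epsilon$, the factor on the right is smaller than $c$. Then (4.7) gives $\|Z\|_{\rho\otimes\sigma}^2=O(\delta)$.

By the third part of Lemma 3.3, a subsequence of $\rho^\delta$ converges, as $\delta\downarrow0$, to a product state $\sigma\otimes\nu$. Using (4.3), upper semicontinuity, convexity of the relative entropy, and finally (2.4), we obtain
$$
\sup J\le J(\sigma\otimes\nu)\le\sum_iw_iD(\mathcal N_i(\nu)\|\tau_i)-\theta D(\nu\|\tau)\le0.
$$
This proves (4.2), and hence $c(\theta)\le\max\{\eta,\zeta(\theta)\}$.

**Step 6: Lower bounding $c(\theta)$.** We return to the original channels. Suppose that (2.5) holds with $c$ for all memories of level $\theta$. The displacement of $\sigma$ by $\xi$ has relative entropy $\frac12\xi^TH\xi$ with respect to $\sigma$. These inputs, with a trivial memory, give $c\ge\eta$. Since $\zeta(0)=0$, we may now assume $\theta>0$.

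Fix a memory with faithful $\tau$. Let $Z=\sum_\alpha\Delta_\alpha\otimes Z_\alpha$ be Hermitian, with $Z_\alpha$ trace class and $\|Z\|_{\sigma\otimes\tau}<\infty$. Compress both factors to finitely many eigenvectors of $\sigma$ and $\tau$, using the Fock basis for $\sigma$. The resulting operator $Z'$ has $\operatorname{Tr}_AZ'=0$. For small $t$, the operator $\sigma\otimes\tau+tZ'$ is thus a state with marginal $\tau$.

Insert this state in (2.5). Use Taylor's formula on the right and Lemma 3.1 on the left, and then remove the compression. This gives
$$
\sum_iw_i\|(\mathcal G_i\otimes\mathcal N_i)(Z)\|_{\sigma_i\otimes\tau_i}^2\le c\|Z\|_{\sigma\otimes\tau}^2. \tag{4.8}
$$
As before, the inequality extends to non-Hermitian $Z$.

Take $k\times k$ matrices $P_i$ with $0\le P_i\le w_iI$ and $\|\sum_iP_i\|<\theta$. Let $R$ consist of $k$ modes $b_1,\dots,b_k$, each in a thermal state of occupation $\gamma<1$, and let $\tau$ be their product. For $f\in\mathbb C^k$, write $b^\dagger(f)=\sum_lf_lb_l^\dagger$.

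We define $\mathcal N_i$ in an orthonormal eigenbasis of $P_i$. If $P_if=w_ip\,f$, the channel adds classical Gaussian noise to the mode $b^\dagger(f)$, raising its occupation from $\gamma$ to $\gamma^p$. Apply the upper bound already proved to the Gaussian channels $\mathcal N_i$, with a trivial memory. It shows that they form a memory of level
$$
\frac{\big\|\sum_iw_i\ln(I+\gamma^{-P_i/w_i})\big\|}{\ln(1+\gamma^{-1})}\ \xrightarrow[\gamma\downarrow0]{}\ \Big\|\sum_iP_i\Big\|<\theta.
$$
So (4.8) applies for small $\gamma$.

Associate to $z\in\mathbb C^{2n}\otimes\mathbb C^k$ an operator $Z$ by linear extension of $\xi\otimes f\mapsto\partial_\xi\sigma\otimes[b^\dagger(f),\tau]$. For an eigenvector $f$ as above, $\mathcal N_i$ sends the second factor to $[b^\dagger(f),\tau_i]$, whose label is $(\gamma^p,1+\gamma^p)$. For $0\le p\le1$,
$$
\lim_{\gamma\downarrow0}\frac1{\ln(1/\gamma)\,\Lambda\big(u\gamma^p,\,v(1+\gamma^p)\big)}=\frac pv. \tag{4.9}
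$$
Divide (4.8) by $\ln(1/\gamma)$ and compute the norms by (3.5) and (3.4). In the limit we get
$$
\sum_iz^\dagger\big(X_i^TF_i^{-1}X_i\otimes P_i\big)z\le c\,z^\dagger\big(F^{-1}\otimes I\big)z.
$$
Thus $c\ge\|\sum_iM_i\otimes P_i\|$. Scaling an optimizer of (2.3) by factors increasing to one gives $c\ge\zeta(\theta)$. ∎

*Proof of Corollary 2.2.* Consider $\mathcal G$ on $\mathcal T_\sigma$. By (3.4), it multiplies squared row and column norms by at most $\zeta$. The closure property (3.3) gives the same bound for the Kubo–Mori norm, so $\eta\le\zeta$.

For one receiver, (2.3) gives $\zeta(\theta)=\theta\zeta$. This proves the first claim, and the third follows by choosing $\tau=\rho_R$.

For the second claim, the erasure channel multiplies every relative entropy by $\theta$, so it has level $\theta$. Displacements again give $c\ge\eta$. Now take $\tau=\operatorname{diag}(1-\gamma,\gamma)$ and $Z=\partial_\xi\sigma\otimes|1\rangle\langle0|$ in (4.8). The left side equals $\theta\|(\mathcal G\otimes\mathrm{id})(Z)\|_{\sigma_1\otimes\tau}^2$. Letting $\gamma\downarrow0$, as in (4.9) with $p=1$, gives $\theta\,\xi^\dagger X_1^TF_1^{-1}X_1\xi\le c\,\xi^\dagger F^{-1}\xi$. Hence $c\ge\theta\zeta$. ∎

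**Remark 4.1.** The two divergences on the right of (1.1) add up to $D(\rho\|\sigma\otimes\tau)$. Replacing both coefficients by the larger one, and testing on product states, gives
$$\eta_{\rm Re}(\mathcal G\otimes\mathcal N,\sigma\otimes\tau)=\max\{\eta,\eta_{\rm Re}(\mathcal N,\tau)\}.$$

## 5 Special classes of channels

### 5.1 Attenuators, amplifiers and additive noise

Let a one-mode phase-covariant Gaussian channel of gain $\lambda$ send the thermal state of occupation $E_j>0$ to that of occupation $E_j'>0$. For environment occupation or added noise $E$, we have

- $E_j'=\lambda E_j+(1-\lambda)E$ for the attenuator;
- $E_j'=\lambda E_j+(\lambda-1)(E+1)$ for the amplifier;
- $E_j'=E_j+E$, with $\lambda=1$, for additive noise.

For tensor powers at the product of these thermal states, (2.1) gives
$$
\eta=\lambda\max_j\frac{\ln(1+1/E_j')}{\ln(1+1/E_j)},\qquad\zeta=\lambda\max_j\max\Big\{\frac{E_j}{E_j'},\frac{E_j+1}{E_j'+1}\Big\}.
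$$
The first expression is the formula of [1]. By Corollary 2.2, it remains valid conditionally on every memory of level $\theta\le1$ exactly when $\theta\zeta\le\eta$.

For example, take one mode with $E_1=1$ and one photon of additive noise. Then $\eta=\log_2\frac32\approx0.585$ and $\zeta=\frac23$. No memory of level at most $0.877$ forces a larger coefficient, and at every level above $\eta/\zeta$ some memory does.

**Remark 5.1.** The memoryless constant is unchanged by a bound $p\ge\sum_jE_j$ on the total mean photon number. As in [1], lower the occupation of an extremal mode by $\delta$, displace it by amplitude $\sqrt\delta$, and let $\delta\downarrow0$. The statement in [1] allows $p\ge\max_jE_j$. These test states have total energy $\sum_jE_j$, so we claim only the former range.

### 5.2 Three receivers

For several receivers, the matrices in (2.3) need not commute, and this changes the answer. Let $\sigma$ consist of two thermal modes of occupation $E>0$. Choose unit vectors $f_1,f_2,f_3\in\mathbb R^2$ at mutual angles $120^\circ$. Let $\mathcal G_i$ keep the mode $f_i$ and apply pure loss of transmissivity $0<\lambda<1$. With $w_i=1$, and in a suitable basis,
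$$
M_i=f_if_i^T\otimes\operatorname{diag}\Big(1,\frac{\lambda(E+1)}{\lambda E+1}\Big),\qquad\eta=\frac{3\lambda}2\,\frac{\ln(1+1/(\lambda E))}{\ln(1+1/E)}.
$$

**Proposition 5.2.** *In this example $c(3/2)=3/2$. Memories of level $3/2$ consisting of erasure channels satisfy (2.5) with $c=(3+\sqrt3)/4+\eta$, which is smaller than $3/2$ for small $\lambda$.*

*Proof.* Take $P_i=f_if_i^T$, so that $\sum_iP_i=\frac32I$. A maximally entangled vector shows that $\|\sum_iP_i\otimes f_if_i^T\|\ge\frac32$. Hence $\zeta(3/2)=3/2\ge\eta$, and the first claim follows from Theorem 2.1.

Now consider erasure channels with survival probabilities $t_i$. If $\tau$ is pure, the admissible inputs are products and $c=\eta$ suffices. Otherwise, level $3/2$ means $\sum_it_i\le3/2$. The left side of (2.5) equals
$$
\sum_it_iD\big((\mathcal G_i\otimes\mathrm{id})(\rho)\|\sigma_i\otimes\tau\big)+\sum_i(1-t_i)D\big(\mathcal G_i(\rho_A)\|\sigma_i\big).
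$$
Apply Theorem 2.1 to the first sum with the nonzero weights $t_i$ and identity memories. This gives the coefficient $\|\sum_it_if_if_i^T\|$. Apply it to the second sum with a trivial memory, and use $D(\rho_A\|\sigma)\le D(\rho\|\sigma\otimes\rho_R)$. This adds at most $\eta$.

The norm $\|\sum_it_if_if_i^T\|$ is convex and increasing in $t$. It is therefore largest at a permutation of $(1,\frac12,0)$, where it equals $(3+\sqrt3)/4$. Finally, $\eta\to0$ as $\lambda\to0$. ∎

## 6 Conclusions

For faithful Gaussian references with faithful outputs, we determined the worst-case effect of a noisy quantum memory on the contraction of Gaussian channels. The answer is the larger of a memoryless term and a term that couples the memory to the matrices $M_i$.

Several questions remain open. Our coefficient is optimal over all memories of a given level, but a particular memory may admit a smaller one, as Proposition 5.2 shows. We do not know the best coefficient for each fixed memory, or whether it can always be read off from the local inequality (4.8). It would also be interesting to treat references that are correlated with a non-Gaussian memory, and to find the nonlinear trade-off when $c<c(\theta)$.
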